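\documentclass[journal,onecolumn]{IEEEtran}
\usepackage{amsmath,amssymb,amsthm}

\newtheorem{theo}{Theorem}
\newtheorem{lemm}[theo]{Lemma}
\newtheorem{coro}[theo]{Corollary}
\newtheorem{defi}[theo]{Definition}
\theoremstyle{remark}
\newtheorem{exam}{Example}
\newtheorem{rema}[theo]{Remark}

\def\A{\mathbf{A}}\def\D{\mathbf{D}}\def\E{\mathbf{E}}\def\H{\mathbf{H}}
\def\I{\mathbf{I}}\def\K{\mathbf{K}}\def\L{\mathbf{L}}\def\M{\mathbf{M}}
\def\P{\mathbf{P}}\def\U{\mathbf{U}}\def\V{\mathbf{V}}\def\W{\mathbf{W}}
\def\Y{\mathbf{Y}}\def\a{\mathbf{a}}\def\b{\mathbf{b}}\def\cc{\mathbf{c}}
\def\e{\mathbf{e}}\def\n{\mathbf{n}}\def\s{\mathbf{s}}\def\uu{\mathbf{u}}
\def\vv{\mathbf{v}}\def\w{\mathbf{w}}\def\x{\mathbf{x}}\def\y{\mathbf{y}}
\def\Lbd{\boldsymbol{\Lambda}}\def\Dta{\boldsymbol{\Delta}}
\def\Sig{\widehat{\boldsymbol{\Sigma}}}\def\gg{\boldsymbol{g}}
\def\Rb{\mathbb{R}}\def\Pb{\mathbb{P}}\def\Eb{\mathbb{E}}\def\Ob{\mathbb{O}}
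\def\Bc{\mathcal{B}}\def\Fc{\mathcal{F}}\def\Hc{\mathcal{H}}
\def\Lc{\mathcal{L}}\def\Rc{\mathcal{R}}\def\Uc{\mathcal{U}}
\newcommand{\EE}{\Eb_N}
\newcommand{\hH}{\widehat{\Hc}}
\newcommand{\hatc}{\widehat{\mathbf{C}}}
\newcommand{\TR}{\mathsf{T}}
\newcommand{\sign}{\mathrm{sign}}
\newcommand{\diag}{\mathrm{diag}}
\newcommand{\He}{\mathrm{He}}
\newcommand{\eps}{\varepsilon}
\newcommand{\defeq}{\stackrel{\mathrm{def}}{=}}

\title{Bistability and oscillation of the generalized symmetric FastICA algorithm in the presence of a Gaussian source}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
The generalized symmetric FastICA algorithm minimizes a sum of one-unit contrast functions, each multiplied by a sign that depends on the source. The model of Independent Component Analysis allows one Gaussian source, and for that source the sign is undefined. We determine what the algorithm then does near the true solution, on a sample of size $N$. Usually it settles on one of the two signs, each with limiting probability $1/2$. With probability $(c_2+o(1))N^{-1/2}$ it accepts both, and has two attractive fixed points that differ by as much as the sampling error. With probability $(c_0+o(1))N^{-1/2}$ it accepts neither, has no fixed point, and falls into a cycle of period two. We compute both constants. The first is always positive. The second vanishes if and only if the nonlinearity is a multiple of a Hermite polynomial up to an affine term. For those nonlinearities, ``kurtosis'' among them, a fixed point exists almost surely for all large $N$. For all others, including ``tanh'' and ``gauss'', it almost surely fails to exist for infinitely many $N$, and with two or more Gaussian sources the probability of failure does not tend to zero.
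\end{abstract}

\section{Introduction}
\IEEEPARstart{I}{ndependent} Component Analysis (ICA) recovers independent source signals from linear mixtures of them. The mixture is identifiable when at most one source is Gaussian \cite{COMO94}. A standard tool for this task is the FastICA algorithm \cite{HYVA99}. Its symmetric version updates all rows of a matrix $\W$ at once and then orthogonalizes them. Its generalized symmetric version \cite{KOLD} lets the $i$th row $\w_i^\TR$ have its own nonlinearity $g_i=G_i'$.

Wei \cite{WEI} identified what this algorithm computes. Let
\begin{equation}\label{alpha}
\alpha_i\defeq\Eb[g_i'(s_i)-g_i(s_i)s_i],
\end{equation}
where $s_i$ is the standardized source extracted by row $i$. He showed that, almost surely for large sample size $N$, the algorithm has a fixed point near the demixing matrix. This point is a local minimizer of the \emph{local contrast function}
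\begin{equation}\label{contrast}
\sum_{i=1}^d\sign(\alpha_i)\,\EE[G_i(\w_i^\TR\x)],
\end{equation}
where $\EE$ is the average over the whitened data $\x$. The theorem assumes that no $\alpha_i$ is zero. But a Gaussian source has $\alpha_i=0$ for every nonlinearity. Which sign does the algorithm give to the one Gaussian source that the model allows?

The question may look harmless. The Gaussian row is determined by the others through orthogonality, and the estimating equations still have an asymptotically normal solution \cite{MIET17}. However, the Gaussian row takes part in the orthogonalization, so the two possible signs lead to two different estimates. We shall see that the algorithm chooses the sign afresh at each step, from a statistic of the current iterate. Each estimate can therefore confirm its own sign or call for the other one. When both confirm, the output depends on the initial matrix. When neither does, the algorithm never converges, although the model is exact and the iteration may have been started at the true demixing matrix.

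We find the exact asymptotic probabilities of these two events (Theorem \ref{main}). We then characterize the nonlinearities for which the almost sure existence theorem of \cite{WEI} extends to a Gaussian source (Theorem \ref{dichotomy}), and we treat several Gaussian sources (Theorem \ref{several}). For ``tanh'' and ``gauss'', the probability that there is no fixed point near the true solution turns out to be as follows.
\begin{center}
\renewcommand{\arraystretch}{1.3}
\begin{tabular}{c||c|c|c}
\hline
Gaussian sources & none & one & two or more\\ \hline
Probability & $O(N^{-q})$ for every $q$ & $\sim c_0N^{-1/2}$, $c_0>0$ & bounded away from $0$\\ \hline
\end{tabular}
\end{center}

Section II fixes the model and the algorithm. Section III characterizes the fixed points and the dynamics when one source is Gaussian. Section IV contains the asymptotic results and a comparison with the literature. Section V concludes, and the longer proofs are in the appendices.

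\section{ICA data model and method}
Vectors and matrices are written in boldface, and $\|\cdot\|$ is the Euclidean or Frobenius norm. A \emph{sign matrix} is a diagonal matrix with diagonal entries $\pm1$. We write $\M\succeq0$ if $\M$ is symmetric and positive semidefinite, and $x^\pm=\max(\pm x,0)$.

\subsection{Data model}
We observe the first $N$ terms of an i.i.d. sequence $\y(t)=\H\s(t)$ in $\Rb^d$, $d\ge2$. The matrix $\H$ is invertible, and the sources $s_1,\dots,s_d$ are independent with unit variance. Since the data will be centered, we take their means to be zero. The first $m\geq1$ sources are non-Gaussian and the last $k=d-m$ are Gaussian. We assume $k=1$ unless we say otherwise.

Let $\bar\y$ and $\hatc=\EE[(\y-\bar\y)(\y-\bar\y)^\TR]$ be the sample mean and covariance. The whitened data are $\x(t)=\hatc^{-1/2}(\y(t)-\bar\y)$. The target is the demixing matrix $\A^\TR$, where $\A=(\a_1,\dots,\a_d)=(\H\H^\TR)^{-1/2}\H$ belongs to the orthogonal group $\Ob(d)$. Thus $g_i$ is assigned to $s_i$. Other assignments are covered by relabeling the nonlinearities.

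\subsection{Generalized symmetric FastICA algorithm}
Write $\gg(\uu)=(g_1(u_1),\dots,g_d(u_d))^\TR$, and similarly $\gg'$. For $\W\in\Ob(d)$ put
\[
\hH(\W)\defeq\EE\big[\diag(\gg'(\W\x))\W-\gg(\W\x)\x^\TR\big],\qquad
\K(\W)\defeq\hH(\W)\W^\TR .
\]
The algorithm replaces $\W$ by $(\hH\hH^\TR)^{-1/2}\hH$, the orthogonal polar factor of $\hH(\W)$. If $\hH(\W)$ is singular we allow any of its polar factors.

\begin{defi}\label{def}
A matrix $\V\in\Ob(d)$ is an \emph{update} of $\W$ if $\hH(\W)\V^\TR\succeq0$. An \emph{orbit} is a sequence of successive updates. A matrix $\W$ is a \emph{fixed point} if, for some sign matrix $\Lbd$, the matrix $\Lbd\W$ is an update of $\W$, that is, if $\Lbd\K(\W)\succeq0$.
\end{defi}
For invertible $\hH(\W)$ this is the definition of \cite{WEI}. Each $G_i$ will be even or odd, so changing the signs of rows of $\W$ only changes the signs of rows of its updates. We therefore \emph{identify matrices that differ by row signs} when we speak of convergence, cycles or the number of fixed points. In particular, the familiar flipping of signs does not count as an oscillation.

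\section{Fixed points in the presence of a Gaussian source}
\subsection{Assumptions}\label{assump}
We assume the following throughout.
\begin{enumerate}
\item Each $G_i$ is smooth and either even or odd, and its derivatives of every order have polynomial growth.
\item The sources have finite moments of every order.
\item For $i\le m$ we have $\alpha_i\neq0$. For $i>m$ the function $g_i$ is not affine.
\end{enumerate}
The first condition holds for ``kurtosis'' ($g(x)=x^3$), ``skew'' ($x^2$), ``tanh'' ($\tanh x$) and ``gauss'' ($xe^{-x^2/2}$). The non-Gaussian sources may be asymmetric or discrete. All results concern the neighborhood
\[
\Uc\defeq\big\{\W\in\Ob(d):\ \min_\pm\|\w_i\pm\a_i\|\le r\ \text{ for } i\le m\big\},
\]
where $r>0$ is any sufficiently small constant, independent of $N$.

The following three normalizations lose no generality. We use them in the rest of this section and in all proofs.
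\begin{itemize}
\item $\H=\I$. Indeed, let $\Sig$ be the sample covariance of $\s$. Then $\x=\mathbf{O}\Sig^{-1/2}(\s-\bar\s)$, where $\mathbf{O}=\hatc^{-1/2}\H\Sig^{1/2}$ is orthogonal and equals $\A+O(\|\Sig-\I\|)$. The isometry $\W\mapsto\W\mathbf{O}$ carries the algorithm to the one for $\H=\I$ and preserves the gain matrix $\W\hatc^{-1/2}\H$.
\item $\Eb[g_i(s_i)]=\Eb[g_i(s_i)s_i]=0$, so that $\alpha_i=\Eb[g_i'(s_i)]$. Since $\EE[\x]=0$ and $\EE[\x\x^\TR]=\I$, subtracting an affine function from $g_i$ changes neither $\hH$ nor $\alpha_i$.
\item $\alpha_i>0$ for $i\le m$. Replacing $g_i$ by $-g_i$ only changes the sign of a row of the update.
\end{itemize}
We put $\L=\diag(\alpha_1,\dots,\alpha_m,0,\dots,0)$ and $\delta=N^{-2/5}$. Appendix \ref{prelim} defines an event $\Omega_N$ on which the relevant sample means are within $\delta$ of their expectations. It satisfies $\Pb(\Omega_N^c)=O(N^{-q})$ for every $q$, so it holds almost surely for all large $N$. A bound $O(\cdot)$ on a random quantity always holds on $\Omega_N$, for large $N$, with a deterministic constant.

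\subsection{The two branches of the algorithm}
Let $\Bc=\{\W\in\Ob(d):\|\W-\I\|\le r_0\}$ with $r_0$ a small constant. For small $r$, this ball contains $\Uc$ up to row signs. For $\W\in\Bc$, let $\K_0$ be the leading $m\times m$ block of $\K(\W)$ and define the Schur complement
\[
S(\W)\defeq K_{dd}-\sum_{i,j<d}K_{di}(\K_0^{-1})_{ij}K_{jd}.
\]
\begin{lemm}\label{basic}
For $\W\in\Ob(d)$ near $\I$, we have $\hH(\W)=\L+O(\|\W-\I\|^2+\delta)$, and the derivative of $\hH$ along $\Ob(d)$ is $O(\|\W-\I\|+\delta)$. If $\W=\I+O(\delta)$ and $\W'=\W+O(\delta^2)$ are orthogonal, then $S(\W')=S(\W)+O(\delta^3)$.
\end{lemm}
\begin{IEEEproof}
See Appendix \ref{prelim}.
\end{IEEEproof}
In particular $\det\K_0>0$ on $\Bc$, so $S(\W)$ has the sign of $\det\hH(\W)$.

Since $\alpha_i+\alpha_j>0$ for $i\ne j$, the map $\Dta\mapsto\L\Dta+\Dta\L$ is invertible on skew-symmetric matrices. By the implicit function theorem, for each $\M$ near $\L$ there is a unique rotation $\Pi(\M)$ near $\I$ such that $\M\Pi(\M)^\TR$ is symmetric. The map $\Pi$ is smooth and $\Pi(\L)=\I$. For $\eps=\pm1$ let $\D_\eps=\diag(1,\dots,1,\eps)$. As $\D_\eps\L=\L$, we can define on $\Bc$ the two \emph{branches}
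\[
\Fc_\eps(\W)\defeq\Pi\big(\D_\eps\hH(\W)\big).
\]
\begin{lemm}\label{branch}
The updates of $\W\in\Bc$ are exactly the matrices $\D_\eps\Fc_\eps(\W)$ for which $\eps S(\W)\ge0$.
\end{lemm}
\begin{IEEEproof}
Put $\M=\hH(\W)$ and $\V_\eps=\D_\eps\Pi(\D_\eps\M)$. The matrix $\M\V_\eps^\TR=\D_\eps[\D_\eps\M\,\Pi(\D_\eps\M)^\TR]\D_\eps$ is symmetric and close to $\L$, so it has at least $d-1$ positive eigenvalues. Its determinant is $\eps\det\M$. Hence $\M\V_\eps^\TR\succeq0$ if and only if $\eps S(\W)\ge0$. There are no other updates, because an invertible matrix has one orthogonal polar factor and a matrix of rank $d-1$ has two.
\end{IEEEproof}

\subsection{Characterization of fixed points}
We name three events according to the number of fixed points in $\Uc$.
\begin{itemize}
\item $\Rc_1$: there is exactly one, and every orbit started in $\Uc$ converges to it.
\item $\Rc_2$ (\emph{bistability}): there are exactly two, each attracts a neighborhood of itself, and every orbit started in $\Uc$ converges to one of them.
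\item $\Rc_0$ (\emph{oscillation}): there is none, and all orbits started in $\Uc$ converge to the same cycle of period two.
\end{itemize}

\begin{theo}\label{char}
The following holds on $\Omega_N$ for large $N$.
\begin{enumerate}
\item[(i)] Each $\Fc_\eps$ is a contraction of $\Bc$. Its fixed point $\W_\eps$ equals $\I+O(\delta)$, and $\D_\eps\K(\W_\eps)$ is symmetric.
\item[(ii)] Put $S_\eps=S(\W_\eps)$. The fixed points of the algorithm in $\Uc$ are exactly the $\W_\eps$ with $\eps S_\eps\ge0$.
\item[(iii)] There is a constant $C_1$ such that, if $\min(|S_+|,|S_-|)>C_1\delta^3$, then
\[
S_+S_->0\ \Rightarrow\ \Rc_1,\qquad S_-<0<S_+\ \Rightarrow\ \Rc_2,\qquad S_+<0<S_-\ \Rightarrow\ \Rc_0 .
\]
In the last case the points of the cycle are $\W_\pm+O(\delta^2)$.
\end{enumerate}
\end{theo}
\begin{IEEEproof}
Lemma \ref{basic} and the smoothness of $\Pi$ give, for $\W,\W'\in\Bc$,
\begin{align}
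\|\Fc_\eps(\W)-\I\|&\le C(\|\W-\I\|^2+\delta),\label{into}\\
\|\Fc_\eps(\W)-\Fc_\eps(\W')\|&\le C(\|\W-\I\|+\|\W'-\I\|+\delta)\,\|\W-\W'\|.\label{lip}
\end{align}
For small $r_0$ this proves (i), the symmetry coming from the definition of $\Pi$.

If $\D_\eps\Fc_\eps(\W)=\Lbd\W$ with $\W\in\Bc$, then $\Lbd=\D_\eps$, since $\W$ and $\Fc_\eps(\W)$ are both close to $\I$. Thus (ii) follows from (i) and Lemma \ref{branch}.

For (iii), take any sequence of signs $\eps_\ell$ and let $\W^{(\ell+1)}=\Fc_{\eps_\ell}(\W^{(\ell)})$ with $\W^{(0)}\in\Bc$. For all large $\ell$, (\ref{into}) gives $\W^{(\ell)}=\I+O(\delta)$, and then (\ref{lip}) gives $\W^{(\ell+1)}=\W_{\eps_\ell}+O(\delta^2)$. By Lemma \ref{basic},
\begin{equation}\label{memory}
|S(\W^{(\ell+1)})-S_{\eps_\ell}|\le C_1\delta^3\quad\text{for all large }\ell .
\end{equation}
Up to row signs, an orbit is such a sequence with $\eps_\ell S(\W^{(\ell)})\ge0$. Under the hypothesis of (iii) it therefore eventually obeys the rule
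\[
\eps_{\ell+1}=\sign(S_{\eps_\ell}).
\]
If $S_+$ and $S_-$ have the same sign $\eps$, then eventually $\eps_\ell=\eps$, and the orbit converges to $\W_\eps$.

If $S_-<0<S_+$, then $\eps_\ell$ is eventually constant. The points $\W_\pm$ are distinct, and both are attractive because $S$ is continuous and the branches are contractions.

If $S_+<0<S_-$, then the signs eventually alternate. The orbit approaches the pair $\W'$, $\W''=\Fc_-(\W')$, where $\W'$ is the fixed point of the contraction $\Fc_+\circ\Fc_-$. Applying the estimates above to the periodic sequence $\W',\W'',\W',\dots$ gives $\W'=\W_++O(\delta^2)$, $\W''=\W_-+O(\delta^2)$ and $S(\W')<0<S(\W'')$. So the two points are distinct and the algorithm exchanges them.
\end{IEEEproof}

\begin{rema}
The symmetry of $\D_\eps\K(\W_\eps)$ says that $\W_\eps$ is a critical point of (\ref{contrast}) on $\Ob(d)$ when $\sign(\alpha_d)$ is read as $\eps$. Thus the demixing matrix has two local contrast functions, and $S$ decides between them. If there is no Gaussian source, then $\det\hH>0$ on $\Bc$ and only $\Fc_+$ occurs. The same contraction argument then shows that $\Rc_1$ holds on $\Omega_N$.
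\end{rema}

\section{Asymptotic analysis}
\subsection{Objective of the asymptotic analysis}
By Theorem \ref{char}, we must find the probability that $S_+$ and $S_-$ have opposite signs. These statistics agree to first order, so a central limit theorem is not enough. We need their second-order terms and a local limit theorem.

Write $g=g_d$ and expand $g=\sum_n a_n\He_n$ in the Hermite polynomials $\He_2=x^2-1$, $\He_3=x^3-3x$, and so on. Define
\[
\nu_j\defeq\sum_{n\ge2}n^j\,n!\,a_n^2,\qquad j=0,1,2 .
\]
Let $(\xi_i,\zeta_i)$, $i<d$, be independent centered Gaussian pairs with
\[
\Eb[\xi_i^2]=\nu_0,\qquad\Eb[\xi_i\zeta_i]=\nu_1,\qquad\Eb[\zeta_i^2]=\nu_2,
\]
and put
\begin{equation}\label{Gamma}
\Gamma\defeq\sum_{i<d}\frac{\xi_i\zeta_i}{|\alpha_i|}.
\end{equation}
\begin{defi}
The nonlinearity $g$ is of \emph{Hermite type} if $g(x)=a\He_n(x)+bx+c$ for some $n\ge2$ and $a\neq0$.
\end{defi}
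``Kurtosis'' and ``skew'' are of Hermite type. ``Tanh'', ``gauss'' and $x^5$ are not.

\subsection{Main result}
\begin{theo}\label{main}
Suppose that exactly one source is Gaussian.
\begin{enumerate}
\item[(i)] With probability $1-o(N^{-1/2})$, one of $\Rc_0,\Rc_1,\Rc_2$ occurs. Moreover
\begin{align}
\sqrt N\,\Pb(\Rc_2)&\to c_2\defeq\sqrt{\frac{2}{\pi(\nu_0+\nu_1)}}\;\Eb[\Gamma^+],\label{c2}\\
\sqrt N\,\Pb(\Rc_0)&\to c_0\defeq\sqrt{\frac{2}{\pi(\nu_0+\nu_1)}}\;\Eb[\Gamma^-].\label{c0}
\end{align}
\item[(ii)] We always have $c_2>c_0$. We have $c_0=0$ if and only if $g$ is of Hermite type.
\item[(iii)] Let $\W',\W''$ be the two fixed points on $\Rc_2$, or the two points of the cycle on $\Rc_0$, with row signs chosen so that both are near $\A^\TR$. Conditionally on $\Rc_2$, the law of $N\|\W'-\W''\|^2$ converges to that of $8\sum_{i<d}\xi_i^2/\alpha_i^2$ under the probability with density $\Gamma^+/\Eb[\Gamma^+]$. If $c_0>0$, the same holds conditionally on $\Rc_0$, with density $\Gamma^-/\Eb[\Gamma^-]$.
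\end{enumerate}
\end{theo}
\begin{IEEEproof}
See Appendix \ref{proofmain}.
\end{IEEEproof}
The constants depend on the non-Gaussian sources only through $|\alpha_1|,\dots,|\alpha_{d-1}|$. Statement (iii) shows that the two competing estimates are at a distance of exact order $N^{-1/2}$, the order of the estimation error.

\begin{exam}
Let all nonlinearities be ``kurtosis'', and let $\kappa_i=\Eb[s_i^4]-3$. Then $|\alpha_i|=|\kappa_i|$, $\nu_0=6$, $\nu_1=18$ and $\zeta_i=3\xi_i$. Hence $c_0=0$ and
\[
\Pb(\Rc_2)\sim\sqrt{\frac{27}{\pi N}}\ \sum_{i<d}\frac1{|\kappa_i|}.
\]
With four uniform sources and one Gaussian source, the right-hand side is about $0.098$ at $N=10^4$ and $0.0098$ at $N=10^6$.
\end{exam}

\begin{exam}
For ``gauss'' we have $\nu_0=3^{-3/2}-\frac18$, $\nu_1=2\cdot3^{-3/2}-\frac18$ and $\nu_2=\frac{20}3\cdot3^{-3/2}-\frac18$. When $d=2$,
\[
\Eb[\Gamma^-]=\frac{\sqrt{\nu_0\nu_2}}{\pi|\alpha_1|}(\sin\theta-\theta\cos\theta),\qquad
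\theta=\arccos\frac{\nu_1}{\sqrt{\nu_0\nu_2}} .
\]
This gives $c_2\approx0.365/|\alpha_1|$ and $c_0\approx0.0022/|\alpha_1|$. Here oscillation has the same order in $N$ as bistability, but a much smaller constant.
\end{exam}

The next statement describes the typical case.
\begin{coro}\label{normal}
On $\Rc_1\cap\Omega_N$, let $\W_{\hat\eps}$ be the fixed point and $\widehat{\mathbf G}$ its gain matrix. Then $\Pb(\hat\eps=1)\to1/2$. For $i\ne j$, $\sqrt N\,\widehat G_{ij}$ converges in law to a centered Gaussian variable with variance
\begin{equation}\label{variance}
\frac{v_i+v_j+\alpha_j^2}{(|\alpha_i|+|\alpha_j|)^2},\qquad v_i=\mathrm{Var}[g_i(s_i)]-\big(\Eb[g_i(s_i)s_i]\big)^2 .
\end{equation}
\end{coro}
\begin{IEEEproof}
See Appendix \ref{proofmain}.
\end{IEEEproof}
Formula (\ref{variance}) is the known one \cite{WEI,MIET17}. The corollary says that it applies to the output of the algorithm despite the random choice of sign.

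\subsection{Almost sure existence of a fixed point}
\begin{theo}\label{dichotomy}
Suppose that exactly one source is Gaussian. Almost surely:
\begin{enumerate}
\item[(i)] $\Rc_2$ occurs for infinitely many $N$.
\item[(ii)] If $g$ is not of Hermite type, then $\Rc_0$ occurs for infinitely many $N$.
\item[(iii)] If $g$ is of Hermite type, then for all large $N$ there is a fixed point in $\Uc$ at which $\hH$ is invertible.
\end{enumerate}
\end{theo}
\begin{IEEEproof}
See Appendix \ref{proofdich}.
\end{IEEEproof}
Thus the existence theorem of \cite{WEI} extends to a Gaussian source exactly when the nonlinearity assigned to that source is of Hermite type. Eventual uniqueness never holds.

\subsection{On the affine equivariance property}
By \cite[Section IV-D]{WEI}, the algorithm is affine equivariant on a sample if and only if its output does not depend on the initial matrix, up to signs and permutation. For the ordinary symmetric algorithm, in which all $g_i$ are equal, the obstacle considered there is the existence of spurious solutions. The event $\Rc_2$ is a second obstacle. Its two fixed points are both consistent estimates, and no signed permutation relates them. So with a Gaussian source, equivariance fails with probability at least $(c_2+o(1))N^{-1/2}$, even for ``kurtosis''.

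\begin{rema}
Near the solution there is a simple cure. Keep the signs $\Lbd=\diag(\sign(\alpha_1),\dots,\sign(\alpha_{d-1}),1)$ fixed, and replace $\W$ by the nearest matrix to $\Lbd\hH(\W)$ \emph{in the connected component of $\Ob(d)$ that contains $\W$}. This is the map $\Fc_+$. Indeed, $\I$ is the unique nearest rotation to $\L$, so the nearest rotation to a nearby $\M$ is close to $\I$, and its first-order condition identifies it with $\Pi(\M)$. By Theorem \ref{char}(i), on $\Omega_N$ the modified iteration converges to the same limit from all of $\Uc$. By (\ref{Eeps}) below, it has the variances (\ref{variance}).
\end{rema}

\subsection{Several Gaussian sources}
The symmetric algorithm is often applied without knowing how many sources are Gaussian. If $k\ge2$, only the first $m$ sources are identifiable. One might still expect the other rows to settle on some basis of the Gaussian subspace when $N$ is large. They need not.

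\begin{theo}\label{several}
Let $k\ge2$ and $g_{m+1}=\dots=g_d=g$.
\begin{enumerate}
\item[(i)] On $\Omega_N$, the first $m$ rows of every orbit started in $\Uc$ eventually stay within $O(\delta)$ of $\pm\a_1,\dots,\pm\a_m$.
\item[(ii)] If $g$ is not of Hermite type, there is $c>0$ such that for all large $N$, with probability at least $c$, the set $\Uc$ contains no fixed point and no orbit started in $\Uc$ converges.
\end{enumerate}
\end{theo}
\begin{IEEEproof}
See Appendix \ref{proofseveral}.
\end{IEEEproof}
The non-Gaussian sources are thus recovered, but the probability of non-convergence cannot be driven to zero by collecting more data. Nor can it be by any damping of the iteration that keeps the same fixed points.

\subsection{Related work}
The local convergence of symmetric FastICA with infinite sample size is studied in \cite{OJAYUAN}. Erdogan \cite{ERDO} characterizes the fixed points of algorithms with symmetric orthogonalization by symmetry and positivity, as in Definition \ref{def}. Wei \cite{WEI} verifies both properties on large samples when all $\alpha_i\ne0$. Ablin, Cardoso and Gramfort \cite{ABLI} note that correcting the signs does not guarantee positivity, and report that it held on their data sets. Theorem \ref{main} quantifies how positivity fails within the ICA model.

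The variance (\ref{variance}) goes back to \cite{TICH} for symmetric sources. It was obtained for general sources in \cite{WEI} and, for ``kurtosis'', in \cite{MIET15}. The closest result that allows a Gaussian source and a general nonlinearity is that of Miettinen, Nordhausen, Oja, Taskinen and Virta \cite[Theorem 1]{MIET17}. It gives the first-order expansion of a consistent sequence of solutions of the estimating equations. Those equations express symmetry but not positivity, so they do not decide whether a solution is a fixed point. The same paper remarks (Section II-C) that the symmetric estimate does not depend on the initial value. On $\Rc_2$ the output of the iteration does depend on it. For several Gaussian sources, Virta, Nordhausen and Oja \cite{VIRT} estimate only the $m$ non-Gaussian rows, with $m$ known, so the rows responsible for Theorem \ref{several}(ii) are absent.

Other failures of FastICA have different causes. Spurious solutions \cite{WEI2} lie away from the demixing vectors. The difficulties studied in \cite{AUDD,RICC} arise when the dimension grows. Non-convergence of the related symmetric power method on general tensors is known from \cite{KOFI}. We know of no earlier result on the probability that symmetric FastICA has no fixed point, or two, near the true solution.

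\section{Conclusion}
A Gaussian source gives the demixing matrix two local contrast functions, and symmetric FastICA switches between them according to the sign of a determinant. We have computed the asymptotic probabilities that this switch has two stable states or none. Nonlinearities of Hermite type are exactly those for which a fixed point exists almost surely for all large $N$. We have not determined the probabilities of longer cycles, which are contained in the $o(N^{-1/2})$ term of Theorem \ref{main}. The existence of fixed points for nonlinearities of Hermite type with several Gaussian sources also remains open.

\appendices
\section{Proof of Lemma \ref{basic}}\label{prelim}
\subsection{Some preliminary results}
In this subsection $k$ is arbitrary. Let $f(\theta,\s)$ be smooth in $\theta\in\Rb^p$, with each $\theta$-derivative bounded by a polynomial in $\s$, uniformly on a ball $\Theta$. Take $q>\max(p,2)$. Sobolev's inequality bounds the $C^2(\Theta)$ norm of $(\EE-\Eb)f(\cdot,\s)$ by the $L^q$ norms of its derivatives of order at most three. By the Marcinkiewicz--Zygmund inequality, these have $q$th moments $O(N^{-q/2})$. Hence
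\[
\Pb\big(\|(\EE-\Eb)f(\cdot,\s)\|_{C^2(\Theta)}>\delta\big)=O(N^{-q/10}).
\]
Let $\Omega_N$ be the event that this norm is at most $\delta$ for each of the finitely many functions whose sample means occur in this paper. The parameter consists of $\W$ and the coefficients of the affine maps that take $\s$ to $\x$ and to $\W\x$. On $\Omega_N$ we may expand a sample mean by applying Taylor's formula separately to the expectation and to the fluctuation $\EE-\Eb$, and then inserting the data-dependent parameter. The fluctuation carries an extra factor $\delta$.

In particular $\bar\s$ and $\Sig-\I$ are $O(\delta)$. Also, row $i$ of $\hH$ is within $O(\delta)$, in $C^1$ norm on the unit sphere, of
\[
\Hc_i(\w)=\Eb[g_i'(\w^\TR\s)\w-g_i(\w^\TR\s)\s].
\]
We have $\Hc_i(\e_i)=\alpha_i\e_i$. Gaussian integration by parts gives $\Hc_i(\w)=0$ when $\w$ lies in the Gaussian subspace $\mathrm{span}(\e_{m+1},\dots,\e_d)$. The derivative of $\Hc_i$ in a unit direction $\vv\perp\w$ is
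\[
\Eb[g_i''(\w^\TR\s)\,\vv^\TR\s]\,\w+\Eb[g_i'(\w^\TR\s)(\vv-\s\s^\TR\vv)],
\]
which vanishes whenever $\vv^\TR\s$ is independent of $\s-\vv\vv^\TR\s$. Such directions span the tangent space at $\e_i$ and at every unit vector of the Gaussian subspace. Therefore
\begin{equation}\label{flat}
\text{the derivative of $\Hc_i$ along the sphere vanishes at all these points.}
\end{equation}
For $k\le1$ this proves the assertions of Lemma \ref{basic} about $\hH$.

\subsection{Expansion of the Schur complement}
Now let $k=1$. Put $h(x)=g'(x)-xg(x)$ and $\Lc g(x)=xg'(x)-g''(x)$. Then
\begin{equation}\label{OU}
h'+g=-\Lc g .
\end{equation}
Our normalization gives $a_0=a_1=0$. Moreover $h=-\sum a_n\He_{n+1}$ and $\Lc g=\sum na_n\He_n$. Evaluating all functions at $s_d$, we obtain
\begin{gather}
\Eb[h]=\Eb[h']=\Eb[h's_d]=\Eb[h'']=0,\label{vanish}\\
\Eb[g^2]=\nu_0,\quad\Eb[g\,\Lc g]=\nu_1,\quad\Eb[(\Lc g)^2]=\nu_2,\quad\Eb[h^2]=\nu_0+\nu_1.\label{moments}
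\end{gather}
Define the following centered sample means, which are all $O(\delta)$:
\[
X_{ij}=\EE[g_i(s_i)s_j]\ \ (i\ne j),\qquad \mathbf{Q}=\EE[\s\s^\TR]-\I,\qquad Z_i=\EE[\Lc g(s_d)\,s_i]\ \ (i<d).
\]
Let $\W=\I+O(\delta)$ be orthogonal and put $\E=\W\Sig^{-1/2}-\I$. Then $\uu\defeq\W\x=\s+\E\s+\b$ with $\b=-\bar\s+O(\delta^2)$. The identity $(\I+\E)\Sig(\I+\E)^\TR=\I$ gives
\begin{equation}\label{white}
\E+\E^\TR=-\mathbf{Q}+O(\delta^2).
\end{equation}
For $i\neq j$, a first-order expansion with $\Eb[g_i(s_i)]=\Eb[g_i(s_i)s_i]=0$ gives
\begin{equation}\label{off}
K_{ij}=-\EE[g_i(u_i)u_j]=-X_{ij}-\alpha_iE_{ij}+O(\delta^2).
\end{equation}
In $K_{dd}=\EE[h(u_d)]$ we expand the expectation to second order and the fluctuation to first order. By (\ref{vanish}),
\[
K_{dd}=\EE[h]+\sum_{i\le d}E_{di}\EE[h's_i]+b_d\EE[h']+\tfrac12E_{dd}^2\,\Eb[h''s_d^2]+E_{dd}b_d\,\Eb[h''s_d]+O(\delta^3).
\]
Here $E_{dd}=-Q_{dd}/2+O(\delta^2)$ and $b_d=-\bar s_d+O(\delta^2)$. Since $\K_0=\diag(\alpha_1,\dots,\alpha_m)+O(\delta)$ and $\alpha_d=0$, equations (\ref{white}) and (\ref{off}) give
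\[
S(\W)-K_{dd}=-\sum_{i<d}X_{di}\Big(\frac{X_{id}}{\alpha_i}-Q_{id}-E_{di}\Big)+O(\delta^3).
\]
Let $\bar\Y$ be the vector of the centered sample means $\bar s_d$, $Q_{dd}$, $\EE[h']$, $\EE[h's_d]$ and $Q_{id},X_{id},X_{di},Z_i$ for $i<d$. Adding the last two displays and using (\ref{OU}), we find
\begin{equation}\label{Sexp}
S(\W)=\EE[h]-\sum_{i<d}E_{di}Z_i+q_0(\bar\Y)+O(\delta^3),
\end{equation}
where the quadratic form $q_0$ depends neither on $\W$ nor on $N$. As $Z_i=O(\delta)$, the last assertion of Lemma \ref{basic} follows.

\section{Proof of Theorem \ref{main} and Corollary \ref{normal}}\label{proofmain}
\subsection{A local limit theorem}
We need a limit theorem that is local in one coordinate and integral in the others. Results of this kind are classical, see e.g. \cite{DONE}. We prove a version for windows of unbounded width, using the Fourier method of \cite[Chapter 10]{BREI}.

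\begin{lemm}\label{llt}
Let $(\chi(t),\Y(t))\in\Rb\times\Rb^p$ be i.i.d. and centered, with finite fourth moments. Suppose that $\chi$ is non-lattice with variance $\sigma^2$. Put $T_N=\sum_{t\le N}\chi(t)$ and $\Y_N=N^{-1/2}\sum_{t\le N}\Y(t)$. Let $(\chi_*,\Y_*)$ be centered Gaussian with the covariance of $(\chi,\Y)$, and let $\Y^\circ=\Y_*-\Eb[\Y_*|\chi_*]$. Let $f(x,\y)$ be bounded, zero unless $|x|\le C(1+\|\y\|^2)$, and continuous almost everywhere for the product of Lebesgue measure and the law of $\Y^\circ$. Then
\[
\sqrt N\,\Eb[f(T_N,\Y_N)]\to\frac1{\sqrt{2\pi}\,\sigma}\int\Eb[f(x,\Y^\circ)]\,dx .
\]
\end{lemm}
\begin{IEEEproof}
The function $w(x)=(\sin^2x+\sin^2(\sqrt2x))/x^2$, extended continuously at $0$, is positive and integrable. It can be written $w(x)=\int\omega(t)e^{\mathrm itx}dt$ with $\omega$ continuous and compactly supported. Let $\phi$ be the characteristic function of $(\chi,\Y)$. For fixed $a$ and $\b$,
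\begin{equation}\label{fourier}
\sqrt N\,\Eb\big[w(T_N)e^{\mathrm iaT_N+\mathrm i\b^\TR\Y_N}\big]
=\int\omega\Big(\frac{\tau}{\sqrt N}-a\Big)\,\phi\Big(\frac{\tau}{\sqrt N},\frac{\b}{\sqrt N}\Big)^Nd\tau .
\end{equation}
For $t$ in a compact set and $\vv$ small, $|\phi(t,\vv)|\le1-ct^2+C\|\vv\|^2$ with $c>0$. Near $t=0$ this follows from Taylor's formula, and elsewhere from continuity and the non-lattice assumption. The integrand is thus dominated by a multiple of $e^{-c\tau^2}$, and (\ref{fourier}) tends to
\[
\omega(-a)\int\Eb\big[e^{\mathrm i\tau\chi_*+\mathrm i\b^\TR\Y_*}\big]d\tau
=\frac1{\sqrt{2\pi}\,\sigma}\int w(x)e^{\mathrm iax}dx\ \Eb\big[e^{\mathrm i\b^\TR\Y^\circ}\big].
\]
By L\'evy's continuity theorem, the finite measures with Fourier transforms (\ref{fourier}) converge weakly. Integrating $f/w$ proves the lemma when $f$ has compact support.

To remove this restriction, note that $\sup_x\Pb(T_N\in[x,x+1])\le CN^{-1/2}$ by the Berry--Esseen theorem. Split the sample into two halves and write $\Y_N=\Y'+\Y''$, so that $\|\Y_N\|^4\le8\|\Y'\|^4+8\|\Y''\|^4$. Conditioning on each half in turn gives
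\[
\sup_x\Eb\big[\|\Y_N\|^4\,\mathbf 1\{T_N\in[x,x+1]\}\big]\le CN^{-1/2}.
\]
If $f(T_N,\Y_N)\ne0$, $\|\Y_N\|>M\ge1$ and $T_N\in[j,j+1]$, then $\|\Y_N\|^2\ge c(M^2+|j|)$. So the event $\|\Y_N\|>M$ contributes at most $C\sum_{j\in\mathbb Z}(M^2+|j|)^{-2}=O(M^{-2})$ to $\sqrt N\,\Eb|f|$, uniformly in $N$. We conclude by a continuous cutoff and by letting $M\to\infty$.
\end{IEEEproof}

\subsection{Proof of Theorem \ref{main}}
Put $\eps_i=1$ for $i<d$ and $\eps_d=\eps$, so that $\eps_i\alpha_i=\alpha_i$ for all $i$. At $\W_\eps$ we have $\eps_iK_{ij}=\eps_jK_{ji}$. With (\ref{white}) and (\ref{off}) this gives
\begin{equation}\label{Eeps}
E_{ij}(\W_\eps)=\frac{\eps_jX_{ji}-\eps_iX_{ij}-\alpha_jQ_{ij}}{\alpha_i+\alpha_j}+O(\delta^2),\qquad i\ne j.
\end{equation}
Let $T_N=\sum_{t\le N}h(s_d(t))$ and $\Y_N=\sqrt N\,\bar\Y$. Inserting (\ref{Eeps}) in (\ref{Sexp}) and using $N\delta^3=N^{-1/5}$, we obtain
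\begin{equation}\label{key}
NS_\eps=R_N+\eps\Gamma_N+O(N^{-1/5}),\qquad
R_N=T_N+q_1(\Y_N),\qquad\Gamma_N=N\sum_{i<d}\frac{X_{di}Z_i}{\alpha_i}.
\end{equation}
Here $q_1$ is a fixed quadratic form, the same for both signs, and $\Gamma_N$ is also a fixed quadratic form in $\Y_N$.

We apply Lemma \ref{llt} with $\chi=h(s_d)$ and $\sigma^2=\nu_0+\nu_1>0$. This variable is non-lattice, since $h$ is continuous and non-constant and so the support of $h(s_d)$ is an interval. For $i<d$, the variables $g(s_d)s_i$ and $\Lc g(s_d)s_i$ are uncorrelated with $h(s_d)$, and uncorrelated for different $i$. By (\ref{moments}), the corresponding coordinates of $\Y^\circ$ are distributed as the $(\xi_i,\zeta_i)$. Hence, for every real $\tau$,
\begin{equation}\label{window}
\sqrt N\,\Pb(|R_N|<\pm\Gamma_N+\tau)\to\frac{2\,\Eb[(\pm\Gamma+\tau)^+]}{\sqrt{2\pi}\,\sigma}.
\end{equation}
Indeed, $q_1$ only translates the variable of integration $x$, and the discontinuities of the indicator lie on two graphs over $\y$, which are null sets.

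In the same way, $\sqrt N\,\Pb(|R_N\pm\Gamma_N|\le\tau)\to2\tau/(\sqrt{2\pi}\sigma)$ for $\tau>0$. Letting $\tau\to0$ in this limit and using (\ref{key}), we see that the hypothesis of Theorem \ref{char}(iii) fails with probability $o(N^{-1/2})$. For fixed $\tau>0$ and large $N$, we have on $\Omega_N$
\[
\{|R_N|<\Gamma_N-\tau\}\subset\{S_-<0<S_+\}\subset\{|R_N|<\Gamma_N+\tau\}.
\]
The same inclusions hold for $\{S_+<0<S_-\}$ with $-\Gamma_N$ in place of $\Gamma_N$. Statement (i) follows from (\ref{window}) as $\tau\to0$.

For (ii), we have $\Eb[\Gamma^+]-\Eb[\Gamma^-]=\nu_1\sum_{i<d}\alpha_i^{-1}>0$. If $g=a\He_n$, then $\zeta_i=n\xi_i$, so $\Gamma\ge0$ and $c_0=0$. Otherwise at least two coefficients $a_n$ with $n\ge2$ are nonzero, and the Cauchy--Schwarz inequality $\nu_1^2\le\nu_0\nu_2$ is strict. Each pair $(\xi_i,\zeta_i)$ then has a positive density on $\Rb^2$, so $\Pb(\Gamma<0)>0$.

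For (iii), use $\W_+-\W_-=(\E(\W_+)-\E(\W_-))\Sig^{1/2}$. By (\ref{white}) and (\ref{Eeps}), up to $O(\delta^2)$ this matrix has entries $2X_{di}/\alpha_i$ at $(i,d)$ and $-2X_{di}/\alpha_i$ at $(d,i)$, and zeros elsewhere. By Theorem \ref{char}(iii), outside an event of probability $o(N^{-1/2})$,
\[
N\|\W'-\W''\|^2=8N\sum_{i<d}X_{di}^2/\alpha_i^2+O(N^{-1/5}).
\]
Multiply the indicators in (\ref{window}) by a bounded nonnegative Lipschitz function of the leading term, and repeat the argument for (i). Dividing by $\Pb(\Rc_2)$ or $\Pb(\Rc_0)$ gives (iii).

\subsection{Proof of Corollary \ref{normal}}
In (\ref{key}), the terms $q_1(\Y_N)$ and $\Gamma_N$ are bounded in probability, while $T_N/\sqrt N$ has a nondegenerate centered Gaussian limit. So $\hat\eps=\sign(T_N)$ with probability tending to one. The variables $T_N/\sqrt N$, $\sqrt NX_{ij}$, $\sqrt NX_{ji}$ and $\sqrt NQ_{ij}$ are uncorrelated, and the last three have variances $v_i$, $v_j$ and $1$. Their joint limit is Gaussian with independent coordinates. Multiplying the second or third coordinate by the sign of the first leaves the joint law of the last three unchanged. Since $\widehat G_{ij}=E_{ij}(\W_{\hat\eps})$, the claim follows from (\ref{Eeps}).

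\section{Proof of Theorem \ref{dichotomy}}\label{proofdich}
\subsection{Proof of (i) and (ii)}
We prove (ii). For (i), replace $\Gamma_N$ by $-\Gamma_N$. Since $\Pb(\Gamma<0)>0$, Lemma \ref{llt} provides $\tau,M,c>0$ such that the events
\[
A_N=\{|R_N|<\tau,\ \Gamma_N<-2\tau,\ \|\Y_N\|<M\}
\]
satisfy $\Pb(A_N)\ge cN^{-1/2}$ for large $N$. On $A_N$ we have $|T_N|\le M'$ for a constant $M'$. For $N<N'$, independence of the increments gives
\[
\Pb(A_N\cap A_{N'})\le\Pb(|T_N|\le M')\,\Pb(|T_{N'-N}|\le2M')\le\frac{C}{\sqrt{N(N'-N)}}.
\]
Thus, for large $n$, $\sum_{N\le n}\Pb(A_N)\ge c'\sqrt n$ and $\sum_{N,N'\le n}\Pb(A_N\cap A_{N'})\le C'n$. The Kochen--Stone lemma \cite{KOCH} states that, when $\sum\Pb(A_N)=\infty$,
\[
\Pb(A_N\text{ infinitely often})\ge\limsup_n\frac{\big(\sum_{N\le n}\Pb(A_N)\big)^2}{\sum_{N,N'\le n}\Pb(A_N\cap A_{N'})}.
\]
So this probability is positive. The event is invariant under finite permutations of the sample, so it has probability one by the Hewitt--Savage law. Finally, $A_N\cap\Omega_N\subset\Rc_0$ for large $N$, by (\ref{key}) and Theorem \ref{char}(iii).

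\subsection{Proof of (iii)}
Let $g=a\He_n$, so that $h'=-(n+1)g$. The error in (\ref{key}) is too large for our purpose, since $\Gamma_N$ may be small. We estimate $S_+-S_-$ with a small \emph{relative} error instead.

Write $\W_-=e^{\Dta}\W_+$ with $\Dta=O(\delta)$ skew-symmetric, and put $\K(\lambda)=\K(e^{\lambda\Dta}\W_+)$ for $0\le\lambda\le1$. From $\K=\hH\W^\TR$ and Lemma \ref{basic},
\begin{equation}\label{path}
\K(\lambda)=\K(0)-\lambda\L\Dta+O(\delta\|\Dta\|).
\end{equation}
Let $\cc$ have entries $c_i=K_{di}(0)=K_{id}(0)$, $i<d$. Both $\K(0)$ and $\D_-\K(1)$ are symmetric. So (\ref{path}) gives, for $i,j<d$,
\[
\Delta_{ij}=O(\delta\|\Dta\|),\qquad\alpha_i\Delta_{id}=2c_i+O(\delta\|\Dta\|).
\]
It follows that $\|\Dta\|=O(\|\cc\|)$. Up to errors $O(\delta\|\cc\|)$ we then have $\Delta_{di}=-2c_i/\alpha_i$, $K_{di}(\lambda)=c_i$ and $K_{id}(1)=-c_i$.

Put $B=\sum_{i<d}c_i^2/\alpha_i$ and $\uu=e^{\lambda\Dta}\W_+\x$. The identity $h'=-(n+1)g$ yields
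\[
\frac{d}{d\lambda}K_{dd}(\lambda)=\sum_{i<d}\Delta_{di}\EE[h'(u_d)u_i]=(n+1)\sum_{i<d}\Delta_{di}K_{di}(\lambda)=-2(n+1)B+O(\delta B).
\]
Also $S_+=K_{dd}(0)-B+O(\delta B)$ and $S_-=K_{dd}(1)+B+O(\delta B)$. Therefore
\[
S_+-S_-=(2n+O(\delta))\,B\ge0 .
\]
If $S_+>0$ or $S_-<0$, Theorem \ref{char}(ii) gives a fixed point at which $\hH$ is invertible. Otherwise $S_+=S_-=0$ and $\cc=0$, so the last row of $\hH(\W_+)$ vanishes. It remains to show that this has probability zero on $\Omega_N$.

Condition on the non-Gaussian sources and put $\tilde s_i=s_i-\bar s_i$. If the last row vanishes, the sample vector $u\in\Rb^N$ of the last coordinate of $\W_+\x$ solves the $d+2$ equations
\[
\EE[u]=0,\quad\EE[u^2]=1,\quad\EE[h(u)]=0,\quad\EE[g(u)\tilde s_i]=\EE[g'(u)]\,\EE[u\tilde s_i]\quad(i<d).
\]
In the empirical $L^2$ inner product, their gradients at $u$ are within $O(\delta)$ of the sample vectors of $1$, $2s_d$, $h'(s_d)$ and $g'(s_d)s_i$. These random variables are nonzero and mutually orthogonal, so on $\Omega_N$ the gradients are linearly independent. The solutions with independent gradients form a manifold of dimension $N-d-2$. The sample vector of $s_d$ is a linear combination of the $d+1$ vectors $u,1,\tilde s_1,\dots,\tilde s_{d-1}$. It therefore lies in a smooth image of a manifold of dimension $N-1$, which is a null set for the Gaussian measure on $\Rb^N$.

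\section{Proof of Theorem \ref{several}}\label{proofseveral}
\subsection{The non-Gaussian rows}
Let $\rho(\W)^2=\sum_{i\le m}\|\w_i-\e_i\|^2$, and suppose that $\rho=\rho(\W)\le r_0$. For $i\le m<j$ we have $|W_{ji}|=|\w_j^\TR(\e_i-\w_i)|\le\rho$. Hence
\begin{equation}\label{block}
\W=\diag(\I_m,\U)+O(\rho)\quad\text{for some }\U=(\uu_1,\dots,\uu_k)^\TR\in\Ob(k).
\end{equation}
By (\ref{flat}), $\M\defeq\hH(\W)=\L+O(\rho^2+\delta)$. Let $\V$ be an update, so that $\M=\P\V$ with $\P=(\M\M^\TR)^{1/2}$. The Araki--Yamagami inequality \cite{ARAK} says that $\M\mapsto(\M\M^\TR)^{1/2}$ is $\sqrt2$-Lipschitz in the Frobenius norm. Thus $\|\P-\L\|\le\sqrt2\|\M-\L\|$. From $\L(\V-\I)=(\L-\P)\V+\M-\L$ we get
\[
\rho(\V)\le C\big(\rho(\W)^2+\delta\big).
\]
For small $r_0$ this proves (i). It also shows that every fixed point with $\rho\le r_0$ has $\rho=O(\delta)$. The condition in Definition \ref{def} is closed, so the limit of a convergent orbit is a fixed point. For (ii), it is therefore enough to exclude fixed points with $\rho=O(\delta)$.

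\subsection{The Gaussian rows}
Let $\n=(s_{m+1},\dots,s_d)^\TR$. For a unit vector $\uu\in\Rb^k$ put
\[
\Psi(\uu,\n)=g'(\uu^\TR\n)\uu-g(\uu^\TR\n)\n,\qquad\vv_N(\uu)=\sqrt N\,\EE[\Psi(\uu,\n)].
\]
For every polynomial $\varphi$, Gaussian integration by parts gives
\begin{equation}\label{stein}
\Eb[\Psi(\uu,\n)\varphi(\n)]=-\Eb[g(\uu^\TR\n)\nabla\varphi(\n)].
\end{equation}
As $a_0=a_1=0$, this vanishes when $\deg\varphi\le2$. Integrating by parts once more, we see that $\Eb[\Psi(\uu,\n+\E\s+\b)]$ has zero value and zero derivative at $(\E,\b)=0$. So replacing $\n$ by the last $k$ coordinates of $\x$ changes $\EE[\Psi(\uu,\n)]$ by $O(\delta^2)$, uniformly in $\uu$. Combining this with (\ref{flat}) and (\ref{block}), we find for $\rho(\W)=O(\delta)$ and $1\le j,l\le k$
\begin{equation}\label{noise}
\sqrt N\,K_{m+j,m+l}(\W)=\uu_l^\TR\vv_N(\uu_j)+O(\sqrt N\delta^2).
\end{equation}
For a continuous field $\vv$ on the unit sphere of $\Rb^k$, define
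\[
\Phi(\vv)=\min_{\U\in\Ob(k),\ \lambda\in\{\pm1\}^k}\mathrm{dist}\Big(\big(\lambda_j\uu_l^\TR\vv(\uu_j)\big)_{j,l},\ \{\P\succeq0\}\Big).
\]
This functional is continuous for the uniform norm. A principal submatrix of a positive semidefinite matrix is positive semidefinite. By (\ref{noise}), a fixed point in $\Uc$ therefore forces $\Phi(\vv_N)=O(N^{-3/10})$.

The function $\Psi$ is Lipschitz in $\uu$ with a square-integrable constant. So $\vv_N$ converges in law, for the uniform norm, to a continuous centered Gaussian field $\vv$ with the covariance of $\Psi(\cdot,\n)$ \cite[Example 19.7]{VAAR}. By the portmanteau theorem, it now suffices to prove that $\Pb(\Phi(\vv)>0)>0$. The support of a centered Gaussian measure on a separable Banach space is the closure of its Cameron--Martin space \cite[Theorem 3.6.1]{BOGA}. So it suffices to find one field $\vv_0$ in this space with $\Phi(\vv_0)>0$.

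\subsection{A field without fixed points}
The Cameron--Martin space contains the fields (\ref{stein}), viewed as functions of $\uu$. For $\varphi(\n)=\He_p(\e^\TR\n)$ with $\|\e\|=1$, that field is
\[
-p!\,a_{p-1}(\e^\TR\uu)^{p-1}\e=-(p-1)!\,a_{p-1}\nabla_{\uu}(\e^\TR\uu)^p .
\]
The powers $(\e^\TR\uu)^p$ span the homogeneous polynomials of degree $p$. Hence the space contains the gradient of every such polynomial, provided that $a_{p-1}\ne0$.

Since $g$ is not of Hermite type, there are two such degrees $3\le p<p'$. They have the same parity, because $g$ is even or odd. For a homogeneous polynomial $F$ of degree $p$, put
\[
\vv_0(\uu)=\nabla\big[p'F(\uu)-p\,\|\uu\|^{p'-p}F(\uu)\big].
\]
This field belongs to the Cameron--Martin space. On the unit sphere its radial component is zero by Euler's identity, and its tangential component is $p'-p$ times that of $\nabla F$. So the matrices in the definition of $\Phi(\vv_0)$ have zero diagonal, and such a matrix is positive semidefinite only if it is zero. Thus $\Phi(\vv_0)=0$ would require some $\U\in\Ob(k)$ with
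\[
\uu_l^\TR\nabla F(\uu_j)=0\qquad\text{for all }j\ne l .
\]
In the coordinates $\mathbf z=\U\uu$, these equations say that the coefficients of the monomials $z_j^{p-1}z_l$ in $F$ vanish. The monomials are distinct because $p\ge3$, so for fixed $\U$ the equations define a subspace of codimension $k(k-1)$. Since $\dim\Ob(k)=k(k-1)/2<k(k-1)$, the union of these subspaces over $\U$ has Lebesgue measure zero. Any $F$ outside this union gives $\Phi(\vv_0)>0$, which completes the proof.

\end{document}
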